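# A Lower Bound for Jointly Sparse Recovery with Prior Info and Underestimated Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—Weighted $\ell_{2,1}$ minimization is a standard way to recover $T$ jointly sparse signals measured with a common $M\times N$ matrix. We study its error when the tolerance falls short of the noise norm by a fixed factor. Let $L=\log(N/M)\to\infty$, let the noise be white Gaussian of level $\sigma$, and let the signals be copies of a random vector with order $K$ non-zero entries, of order $\sigma L$ and with random signs. Suppose $KL\lesssim M\ll KL^2$ and $T\gg M^2/(K^2L)$. For every matrix that is unit-norm, tight and incoherent to within $L^{-5}$, we prove that the error per signal is asymptotically at least that of a weighted soft thresholding at an explicit level of order $\sigma L$. When $M\asymp KL$ and $M\gg L^{10}\log N$, Gaussian matrices attain this bound, including its constant. When $M\asymp KL$ and a restricted isometry condition also holds, joint recovery is worse than separate recovery by a factor of order at least $\sqrt L$. This is so even if the support is known exactly and is given a fixed positive weight.**

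## I. Introduction

In video and hyperspectral imaging, one observes many signals through the same matrix $A\in\mathbb R^{M\times N}$. Collecting $T$ signals as the columns of $X$ gives the *multiple measurement vector* (MMV) model
$$Y=AX+Z. \tag{I.1}$$
When $X$ has few non-zero rows $X_i$, prior information on their location can be encoded in weights $w_i\in[0,1]$. The estimate $\widehat X$ is then a solution of
$$\min_{X'}\ \|X'\|_{2,1,w}:=\sum_{i=1}^N w_i\|X'_i\|_2\quad\text{s.t.}\quad\|Y-AX'\|_F\le\varepsilon. \tag{I.2}$$

Durgin et al. [1] give an error bound for (I.2) under the restricted isometry property (RIP), with a noise term proportional to $\varepsilon$. They argue that additional signals and accurate priors both reduce the error per signal. Bounds of this kind presuppose $\varepsilon\ge\|Z\|_F$. The simulations in [1], however, take $\varepsilon=\sigma$ while $\|Z\|_F\approx\sigma\sqrt{MT}$. For a single signal and a Gaussian matrix, underestimating the noise is known to be harmless. It is natural to hope that the guarantee of [1] can be improved in the same way.

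In this work, we show that it cannot, and we compute the obstruction. The lower bound uses white noise and a random static scene. It holds for every incoherent, nearly tight frame in the regime of Section III, including deterministic ones.

The mechanism is as follows. For large $T$, any well-spread family of columns fits the noise at essentially the same cost. The program can therefore use the columns most correlated with the measured scene. A row that already carries noise can also carry part of the scene at only second-order cost, so the scene leaks out of its true support.

Section II reviews related results and Section III describes the model. The results are stated in Section IV and proved in Section V. Section VI lists what remains open.

## II. Previous Work

The bound in [1] extends the *single measurement vector* (SMV) analysis of [2]. For $T=1$ and Gaussian $A$, Wojtaszczyk [3] used the quotient property to show that equality-constrained $\ell_1$ minimization has error $O(\|Z\|_F)$ once $M\gtrsim K\log(N/K)$. Brugiapaglia and Adcock [4] treated arbitrary tolerances. For tight frames with the RIP, their argument bounds the noise amplification by $O(\sqrt{M/K})$. Sharp SMV rates under Gaussian noise appear in [5, 6], and [7] gives an SMV failure example for a particular non-Gaussian design.

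The closest result for mixed norms is due to Chinot, Löffler and van de Geer [8]. They prove bounded amplification for group-norm interpolation with large groups of comparable size, when the entire design has independent Gaussian entries. This excludes the repeated matrix in (I.1), for which we reach the opposite conclusion. Noiseless advantages and limitations of $\ell_{2,1}$ minimization are studied in [9, 10, 11].

Several ideas below are borrowed. That interpolating noise can act as a regularizer is familiar from minimum $\ell_2$ norm regression [12]. The scale $2\log(N/M)$ is that of [13]. Our reweighting of the columns uses a truncated second moment argument, as in analyses of the random energy model [14]. The upper bounds follow the quotient method of [3, 4].

## III. Problem Formulation

### A. Measurement Matrices

Put $L=\log(N/M)$. We consider sequences of problems with
$$K,L\to\infty,\qquad KL=O(M),\qquad M=o(KL^2). \tag{III.1}$$
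A matrix $A$ with columns $a_j$ is *admissible* if
$$\max_{j,k}\big|(A^\top A-I)_{jk}\big|\le L^{-5},\qquad \Big\|\tfrac MN AA^\top-I\Big\|_{\rm op}\le L^{-5}. \tag{III.2}$$
Every unit-norm tight frame with coherence at most $L^{-5}$ is admissible. A matrix with independent $\mathcal N(0,1/M)$ entries is admissible with probability tending to one if $M/(L^{10}\log N)\to\infty$.

We say that there are *many signals* if
$$TK^2L/M^2\to\infty. \tag{III.3}$$
For $M\asymp KL$, this is just $T/L\to\infty$.

### B. Signals, Prior Information and Noise

Fix a bounded random pair $(\mathsf u,\mathsf w)\in\mathbb R\times[0,1]$ that has the same law as $(-\mathsf u,\mathsf w)$ and satisfies $\mathbb P(\mathsf u\mathsf w\ne0)>0$. Each index belongs to a set $R$ independently with probability $K/N$. For $i\in R$, let $(x_i,w_i)$ be an independent copy of $(\sigma L\mathsf u,\mathsf w)$. For $i\notin R$, let $(x_i,w_i)=(0,1)$.

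This allows several weight levels, missed indices ($\mathsf w=1$) and false alarms ($\mathsf u=0$). Perfect prior information with weight $p$ corresponds to $\mathsf u\neq0$ and $\mathsf w=p$.

The scene is static, $X=x\mathbf 1^\top\in\mathbb R^{N\times T}$. The noise $Z$ is independent of the scene and weights, and has independent $\mathcal N(0,\sigma^2)$ entries. The tolerance is
$$\varepsilon=(1-s)\sigma\sqrt{MT},\qquad s_0\le s\le1,$$
where $s_0>0$ is fixed. We measure the root mean square error per signal,
$$\operatorname{err}(\widehat X)=\|\widehat X-X\|_F/\sqrt T.$$

### C. The Threshold

Define $\tau,\rho>0$ by
$$\tau^2=(2s\sigma L)^2+\frac{2L}{M}\rho^2,\qquad \rho^2=K\,\mathbb E\min\{(\sigma L\mathsf u)^2,(\tau\mathsf w)^2\}. \tag{III.4}$$
After substituting for $\rho$ and dividing by $\tau^2$, the right side of the first equation decreases strictly from $\infty$ to $0$. So there is exactly one solution. It satisfies $\tau\asymp\sigma L$ and $\rho\asymp\sigma L\sqrt K$. The soft-thresholded scene is
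$$x_i^\star=\operatorname{sign}(x_i)\,(|x_i|-\tau w_i)_+ ,$$
and $\mathbb E\|x-x^\star\|_2^2=\rho^2$.

## IV. Theoretical Guarantees

Throughout, we assume (III.1) and the model of Section III-B. The symbols $o_P$ and $O_P$ denote orders in probability. Constants may depend on $s_0$, the law of $(\mathsf u,\mathsf w)$ and the constants in the growth conditions. Each statement holds simultaneously for all minimizers of (I.2).

**Theorem 4.1 (Lower bound):** For every sequence of admissible matrices, if (III.3) holds, then
$$\operatorname{err}(\widehat X)\ge(1-o_P(1))\,\rho .$$

The constant cannot be improved.

**Theorem 4.2 (Sharpness):** Let $A$ have independent $\mathcal N(0,1/M)$ entries, independent of everything else. Suppose that $M\asymp KL$, $M/(L^{10}\log N)\to\infty$ and $T/L\to\infty$. Then
$$\|\widehat X-x^\star\mathbf 1^\top\|_F/\sqrt T=o_P(\rho),\qquad\text{and hence}\qquad\operatorname{err}(\widehat X)=(1+o_P(1))\rho .$$

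Under the RIP, we can compare with separate recovery and identify the bias for every admissible matrix. Let $\widehat X^{\rm SMV}$ be obtained by weighted $\ell_1$ minimization on each column, with the same weights and tolerance $\varepsilon/\sqrt T$. Let $\bar x=\widehat X\mathbf 1/T$ be the time average of the joint estimate.

**Theorem 4.3 (Comparison and bias):** Let $A$ be admissible, with restricted isometry constant $\delta_{4K}\le0.6$.

(a) For arbitrary $T\geq1$,
$$\operatorname{err}(\widehat X^{\rm SMV})=O_P\Big(\frac{\sigma M}{\sqrt{KL}}\Big),\qquad \operatorname{err}(\widehat X)=O_P\Big(\frac{\sigma M}{\sqrt{KL}}\sqrt{\min\{T,L\}}\Big).$$

(b) Suppose (III.3) holds. For every deterministic measurable $f:\mathbb R\times[0,1]\to[-1,1]$ that is odd in its first argument,
$$\sum_{i}f(x_i,w_i)(\bar x_i-x_i^\star)=o_P(K\tau).$$
Moreover, the rows below the threshold are erased, in the sense that
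$$\sum_{i\in R}\big(w_i-|x_i|/\tau\big)_+\,\|\widehat X_i\|_2/\sqrt T=o_P(K\tau).$$

**Remark 4.1:** Let $M\asymp KL$ and let $A$ be as in Theorem 4.3. Separate recovery has error $O_P(\sigma\sqrt{KL})$. Joint recovery has error of exact order $\sigma L\sqrt K$ when $T\gg L$, and of smaller order when $T\ll L$. Thus more signals make the error per signal larger, and the scale of $T$ in (III.3) is the right one in this regime.

**Remark 4.2:** In the same setting, take $T\gg L$, perfect prior information with a fixed weight $p>0$, and $\mathsf u=\pm u$ with $0<u<2s_0p$. Then $x^\star=0$. Joint recovery has relative error at least $1-o_P(1)$, while separate recovery from the same data has relative error $O_P(L^{-1/2})$.

**Remark 4.3:** Theorem 4.1 says that $\|\widehat X-X\|_F/\|Z\|_F$ is at least of order $L\sqrt{K/M}$, which diverges throughout (III.1). With many signals, no admissible matrix has a noise-blind guarantee $\|\widehat X-X\|_F\le C\|Z\|_F$ anywhere in the range $KL\lesssim M\ll KL^2$.

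**Remark 4.4:** These results do not concern $\varepsilon\ge\|Z\|_F$, where the RIP gives $\|\widehat X-X\|_F=O(\varepsilon)$. In the setting of Remark 4.1 with $T\gg L$, lowering the tolerance from $1.01\,\sigma\sqrt{MT}$ to $0.99\,\sigma\sqrt{MT}$ therefore multiplies the error by a factor of order at least $\sqrt L$. The results are asymptotic and do not conflict with the experiments in [1], where $N/M\le5$.

## V. Proofs

We construct a feasible point and a family of approximate dual certificates whose best value matches its cost up to $o(KL)$. We use the Efron–Stein, Gaussian Poincaré and Gaussian concentration inequalities in their standard forms [15].

### A. Notation

Divide $X,\widehat X,Y,Z,\varepsilon$ by $\sigma\sqrt T$, and divide $x,x^\star,\bar x,\tau,\rho$ by $\sigma$. Put $e=\mathbf 1/\sqrt T$ and $V=\widehat X-X$. Then $X=xe^\top$, $\bar x=\widehat Xe$ and $\varepsilon=(1-s)\sqrt M$. The entries of $Z$ have variance $1/T$, and the normalized error is $\|V\|_F$.

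Rows are regarded as vectors in $\mathbb R^T$, and $\|\cdot\|$ is the Euclidean norm. Set
$$r=x-x^\star,\quad G=A^\top A,\quad\eta=L^{-5},\quad\beta=L^{-1/4},\quad\gamma=\eta+6\sqrt{L/T}.$$
Chebyshev's inequality gives $\|r\|=(1+o_P(1))\rho$, and (III.3) gives $M\gamma=o(KL)$. We always take $L$ sufficiently large. By (III.2), for every $j$ and every matrix $E$,
$$\sum_iG_{ij}^2\le\frac{2N}M,\qquad\|A^\dagger E\|_{2,1}\le\sqrt N\|A^\dagger E\|_F\le\sqrt{2M}\|E\|_F. \tag{V.1}$$

Let $\chi(z)=(\|z\|-1)_++|\langle z,e\rangle|$. Splitting off the component of $z$ along $e$ shows that
$$\|az+be\|\le\sqrt{a^2+b^2}+a\chi(z)\qquad(a\ge0,\ b\in\mathbb R). \tag{V.2}$$
If $z\sim\mathcal N(0,vI_T/T)$ with $v\le1+\eta$, then $\mathbb E\chi(z)\le\eta+3/\sqrt T$. Since $\chi$ is $2$-Lipschitz, it exceeds its mean by $u$ with probability at most $e^{-u^2T/10}$. Hence
$$\mathbb E\chi(z)\le\gamma,\qquad\mathbb E(\chi(z)-\gamma)_+^2=O(e^{-2L}). \tag{V.3}$$

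### B. Reweighting the Frame

Call a random vector $b\in\mathbb R^N$ *standard* if its coordinates are i.i.d. and symmetric, with $\mathbb Eb_i^2=M/N$ and $|b_i|\le L$. Write $g_j=\sum_{i\ne j}G_{ij}b_i$.

**Lemma 5.1:** If $b$ is standard, $j\ne k$ and $|t|,|t'|\le3\sqrt L$, then
$$\mathbb Ee^{tg_j+t'g_k}=(1+O(L\eta))\,e^{(t^2+t'^2)/2}.$$

*Proof:* For all $j,k$,
$$\mathbb Eg_jg_k=a_j^\top\big(\tfrac MNAA^\top\big)a_k+O(M/N)=\mathbf 1_{j=k}+O(\eta).$$
So $tg_j+t'g_k$ has variance $t^2+t'^2+O(L\eta)$. It is a sum of independent symmetric terms bounded by $6L^{3/2}\eta$. Expanding $\cosh$ shows that a symmetric variable $\zeta$ with $|\zeta|\le1$ satisfies $|\log\mathbb Ee^\zeta-\frac12\mathbb E\zeta^2|\le\mathbb E\zeta^4$. These errors sum to $O(L^4\eta^2)=O(L\eta)$. ∎

Put $\ell=2(1-3\beta)L$ and $H=e^{(1-\beta)L}$, and define
$$\phi(t)=e^{-\ell/2}\cosh(\sqrt\ell\,t),\qquad d(t)=\min\{\phi(t),H\},\qquad h(t)=\int_0^td(u)\,\mathrm du .$$
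Then $h$ is odd, $|h|\le\phi/\sqrt\ell$, and $\log d$ is $\sqrt\ell$-Lipschitz. Write $\phi_j,d_j,h_j$ for the values at $g_j$, and let
$$F=\frac MN\sum_jd_ja_ja_j^\top,\qquad\Psi(b)=\frac MN\sum_jh_ja_j-Ab .$$
The next lemma says that the reweighted frame is still nearly tight, and that the same columns represent $Ab$ cheaply.

**Lemma 5.2:** If $b$ is standard, then
$$\mathbb E\|F-I\|_F^2=O(M/L^4),\qquad\frac1N\sum_j\phi_j=1+O_P(L^{-2}),\qquad\mathbb E\|\Psi\|^2=O(M/L^2).$$

*Proof:* Lemma 5.1 gives $\mathbb E\phi_j=1+O(L\eta)$, and $\mathbb E\phi_j\phi_k=1+O(L\eta)$ for $j\ne k$. Since $\cosh^{1+\beta}u\le\cosh((1+\beta)u)$, it also gives
$$\mathbb E(\phi_j-d_j)\le H^{-\beta}\mathbb E\phi_j^{1+\beta}\le2H^{-\beta}e^{\beta(1+\beta)\ell/2}\le2e^{-\sqrt L}.$$
Consequently,
$$\mathbb Ed_j=1+O(L\eta),\qquad\mathbb Ed_jd_k\le1+O(L\eta)\ \ (j\ne k),\qquad\mathbb Ed_j^2\le2H. \tag{V.4}$$
Thus $\mathbb E\operatorname{tr}F=M(1+O(L\eta))$. Since $G_{jk}^2\geq0$,
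$$\mathbb E\|F\|_F^2=\frac{M^2}{N^2}\sum_{j,k}G_{jk}^2\,\mathbb Ed_jd_k\le(1+O(L\eta))\Big\|\tfrac MNAA^\top\Big\|_F^2+O\Big(\frac{M^2H}N\Big).$$
As $MH/N=e^{-\beta L}$, the right side is $M(1+O(L\eta))$. This proves the first claim. The second follows from $|\operatorname{tr}F-M|\le\sqrt M\|F-I\|_F$ and the bound on $\mathbb E(\phi_j-d_j)$.

For the third claim, note that $\mathbb E\Psi=0$ because $\Psi$ is odd. Let $b^{i,0}$ and $b^{i,1}$ be obtained from $b$ by replacing $b_i$ with $0$ and with an independent copy $b_i'$, respectively. The Efron–Stein inequality gives
$$\mathbb E\|\Psi\|^2\le\sum_i\mathbb E\|\Psi(b^{i,1})-\Psi(b^{i,0})\|^2 .$$
Between these two vectors $h_i$ does not change. For $j\ne i$, the change in $h_j$ is $G_{ij}b_i'$ times a value of $d$ at a point within $2L|G_{ij}|$ of $g_j$. Write this value as $d_j+\omega_{ij}$. The Lipschitz bound on $\log d$ gives $|\omega_{ij}|\le6L^{3/2}|G_{ij}|d_j$. Therefore
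$$\Psi(b^{i,1})-\Psi(b^{i,0})=b_i'\Big[(F-I)a_i-\frac MNd_iG_{ii}a_i+\frac MN\sum_{j\ne i}G_{ij}\omega_{ij}a_j\Big].$$

We bound the three contributions separately, using that $b_i'$ is independent of $b$. The first is $\frac MN\mathbb E\|(F-I)A\|_F^2=O(M/L^4)$. The second is $O(M^3H/N^2)=O(M\eta)$. The squared norm of the third vector is at most
$$36L^3\frac{M^2}{N^2}\sum_{j,k\ne i}G_{ij}^2G_{ik}^2|G_{jk}|\,d_jd_k, \tag{V.5}$$
which does not involve $b_i'$. By Cauchy–Schwarz and (V.1),
$$\sum_{k\ne i}G_{ik}^2|G_{jk}|\le\eta\sum_k|G_{ik}||G_{jk}|\le2\eta N/M.$$
By (V.4), the terms of the sum in (V.5) with $j\ne k$ therefore have total expectation $O(\eta N^2/M^2)$. Those with $j=k$ contribute $O(H\eta^2N/M)$, which is smaller. So (V.5) has expectation $O(L^3\eta)=O(L^{-2})$. Multiplying by $\mathbb Eb_i'^2=M/N$ and summing over $i$ completes the proof. ∎

### C. A Feasible Point

Let $\Omega=\sqrt{s^2M^2+M\rho^2/(2L)}$. By (III.4), $\Omega=M\tau/(2L)\asymp M$.

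**Lemma 5.3:** Under (III.3),
$$\|\widehat X\|_{2,1,w}\le\sum_iw_i|x_i^\star|+\Omega+o_P(KL).$$
In particular, $\|\widehat X\|_{2,1,w}\le CM$ with probability tending to one.

*Proof:* The vector $b=\sqrt M\,r/\rho$ is standard, since $|b_i|=O(\sqrt{M/K})=o(L)$. Let $B$ have rows
$$B_j=\frac MN\Big(s\,d_jZ^\top a_j+\frac\rho{\sqrt M}h_je\Big).$$
Then $AB=sFZ+(Ar+\rho\Psi/\sqrt M)e^\top$. Hence
$$A(x^\star e^\top+B)-Y=E-\varepsilon Z/\|Z\|_F,$$
where
$$E=s(F-I)Z+\frac\rho{\sqrt M}\Psi e^\top-(1-s)\Big(1-\frac{\sqrt M}{\|Z\|_F}\Big)Z .$$
It follows that $x^\star e^\top+B-A^\dagger E$ is feasible.

Since $Z$ is independent of $F$, Lemma 5.2 gives
$$\|E\|_F=O_P(\sqrt M/L^2+\rho/L+1)=O_P(\sqrt K).$$
By (V.1), $\|A^\dagger E\|_{2,1}=O_P(\sqrt{MK})=o_P(KL)$.

Next, (V.2), (V.3) and Lemma 5.2 give
$$\begin{aligned}\|B\|_{2,1}&\le\frac1N\sum_j\phi_j\Big(\sqrt{s^2M^2+M\rho^2/\ell}+M\chi(Z^\top a_j)\Big)\\&\le\Omega+O(\beta KL)+O_P(M/L^2+M\gamma).\end{aligned}$$
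The error terms are $o_P(KL)$. Since $w_i\le1$, the first claim follows. The second uses $\|x\|_1=O(L|R|)$. ∎

### D. Dual Certificates

Define the error scale
$$\kappa=KL\big(1+\sqrt K\|V\|_F/M\big).$$

**Lemma 5.4:** Assume (III.3). Let $q_i=q(x_i,w_i)$, where the function $q$ is odd in its first argument and bounded by $2$. Suppose that $\mathbb E\|q\|^2\asymp K$ and that $\theta^2:=2L\,\mathbb E\|q\|^2/M\le1-c$ for a constant $c>0$. Put
$$\xi_j=\sum_{i\ne j}G_{ij}q_i,\qquad S(q)=\frac12\sum_{j\notin R}(\theta^2-\xi_j^2)_+\|V_j\| .$$
Then
$$\|V_{R^c}\|_{2,1}\ge sM\sqrt{1-\theta^2}+\langle q,x-\bar x\rangle+S(q)-o_P(\kappa).$$

*Proof:* Note that $q$ is supported on $R$. Let $P$ project onto the orthogonal complement of $\{a_i:i\in R\}$. Put
$$\alpha=\sqrt{1-\theta^2},\qquad\Lambda=\alpha PZ+Aq\,e^\top,\qquad\Xi_j=\Lambda^\top a_j .$$
The two summands of $\Lambda$ are orthogonal. Moreover,
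$$\|PZ\|_F^2=M+O_P(K+\sqrt M),\qquad\|Aq\|^2=O_P(K),\qquad\langle Aq,Ze\rangle=O_P(\sqrt K).$$
Since $\|AV-Z\|_F\le\varepsilon$ and $\alpha\ge\sqrt c$, it follows that
$$\sum_j\langle\Xi_j,V_j\rangle=\langle\Lambda,AV\rangle\ge\langle\Lambda,Z\rangle-\varepsilon\|\Lambda\|_F=\alpha sM-o_P(KL). \tag{V.6}$$

For $j\in R$ we have $\Xi_j=(G_{jj}q_j+\xi_j)e$. The variable $\xi_j$ has mean zero and variance $O(K/M)$, and is independent of the event $j\in R$. Hence
$$\mathbb E\sum_{j\in R}\|\Xi_j-q_je\|^2=O(K\eta^2+K^2/M)=O(K^2/M).$$

For $j\notin R$ we have $\Xi_j=\alpha z_j+\xi_je$, where $z_j=Z^\top Pa_j$. Set
$$\Delta_j=\big(|\xi_j|-(1+\beta)\theta\big)_++\big(\chi(z_j)-\gamma\big)_+ .$$
By (V.2) and $\sqrt{1+u}\le1+u/2$,
$$\|\Xi_j\|\le1+2\beta\theta^2+\gamma-\tfrac12(\theta^2-\xi_j^2)_++\Delta_j .$$
The vector $b=\sqrt{2L}\,q/\theta$ is standard, with $g_j=\sqrt{2L}\,\xi_j/\theta$. Take $t=(1+\beta)\sqrt{2L}$. Since $u_+^2\le e^{tu}$ for all real $u$, Lemma 5.1 gives
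$$\mathbb E(|g_j|-t)_+^2\le4e^{-t^2/2}\le4e^{-(1+2\beta)L}.$$
We also apply (V.3) to $z_j$, conditionally on $R$. Together these yield
$$\mathbb E\sum_{j\notin R}\Delta_j^2=O(Me^{-2\beta L})=O(K^2/M).$$

By Cauchy–Schwarz, the left side of (V.6) is therefore at most
$$\langle q,Ve\rangle+(1+2\beta\theta^2+\gamma)\|V_{R^c}\|_{2,1}-S(q)+O_P(K/\sqrt M)\|V\|_F .$$
Here $Ve=\bar x-x$. By Lemma 5.3, $(2\beta\theta^2+\gamma)\|V_{R^c}\|_{2,1}=o_P(KL)$. By (III.1), $K/\sqrt M=o(K^{3/2}L/M)$, so the last term is $o_P(\kappa)$. ∎

### E. Proof of Theorem 4.1

Let $q^0=r/\tau$. Then $|q_i^0|=\min\{w_i,|x_i|/\tau\}$ and $w_i|x_i^\star|=q_i^0x_i^\star$. Define
$$D=\sum_{i\in R}\big(w_i\|\widehat X_i\|-q_i^0\bar x_i\big)\ge0 .$$
Let $f$ be as in Theorem 4.3(b), possibly depending on $N$, and identify it with the vector $(f(x_i,w_i))_i$. Put $q^t=q^0+tf$ and
$$\Phi(t)=sM\sqrt{1-\tfrac{2L}M\mathbb E\|q^t\|^2}+\mathbb E\langle q^t,r\rangle .$$

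At $t=0$ the square root equals $2sL/\tau$ by (III.4), and this is bounded below. Hence there is a constant $t_0>0$ such that, for $|t|\le t_0$, Lemma 5.4 applies to $q^t$ and $|\Phi''(t)|=O(KL)$. Furthermore,
$$\Phi(0)=\frac{2s^2LM+\rho^2}\tau=\Omega,\qquad\Phi'(0)=-\tau\,\mathbb E\langle q^0,f\rangle+\mathbb E\langle f,r\rangle=0 .$$

Now substitute Lemmas 5.3 and 5.4 into the identity
$$\|\widehat X\|_{2,1,w}=D+\langle q^0,\bar x\rangle+\|V_{R^c}\|_{2,1}.$$
Since $\langle q^t,r\rangle=\mathbb E\langle q^t,r\rangle+O_P(L\sqrt K)$, we obtain for each fixed $|t|\le t_0$
$$D+S(q^t)-t\langle f,\bar x-x^\star\rangle\le\Omega-\Phi(t)+o_P(\kappa)\le Ct^2KL+o_P(\kappa).$$
Taking $t=0$, and then arbitrarily small fixed $t$ of both signs, gives
$$D+S(q^0)=o_P(\kappa),\qquad\langle f,\bar x-x^\star\rangle=o_P(\kappa). \tag{V.7}$$

Finally choose $f=q^0$. Then
$$\|q^0\|\,\|V\|_F\ge\langle q^0,x-\bar x\rangle=\|q^0\|\,\|r\|-o_P(\kappa).$$
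If $\|V\|_F>\rho$, there is nothing to prove. Otherwise $\kappa=O(KL)$. Dividing by $\|q^0\|=(1+o_P(1))\rho/\tau$, where $\rho/\tau\asymp\sqrt K$, gives $\|V\|_F\ge(1-o_P(1))\rho$. ∎

### F. Proof of Theorem 4.2

Standard Gaussian estimates bound the two quantities in (III.2) by $O_P(\sqrt{\log N/M})$ and $O_P(\sqrt{M/N})$. Thus $A$ is admissible with probability tending to one, and the preceding results apply by conditioning on $A$.

Let $W=\widehat X-x^\star e^\top=V+re^\top$. We must show that $\|W\|_F=o_P(L\sqrt K)$. Let $\Pi$ project onto $r^\perp$, let $y=Ar$, and let $Q$ project onto $y^\perp$.

*The component along $r$.* We have $\|(I-\Pi)W\|_F=\|W^\top q^0\|/\|q^0\|$. The component of $W^\top q^0$ along $e$ is $o_P(\kappa)$ by (V.7). By Cauchy–Schwarz, Lemma 5.3 and (V.7), its remaining component has norm at most
$$\sum_{i\in R}w_i\sqrt{\|\widehat X_i\|^2-\bar x_i^2}\le\sqrt{2\|\widehat X\|_{2,1,w}\,D}=o_P(\kappa).$$
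Here we used $M=O(\kappa)$. Thus $\|(I-\Pi)W\|_F=o_P(\kappa/\sqrt K)$.

*Localization.* Take $\theta$ and $\xi_j$ from Lemma 5.4 with $q=q^0$. Then $\theta\asymp1$, and $\xi_j=\langle a_j,y\rangle/\tau$ for $j\notin R$. Fix $\zeta\in(0,1)$ and split $R^c$ into
$$J=\{j\notin R:|\xi_j|>(1-\zeta)\theta\},\qquad J'=R^c\setminus J .$$
Lemma 5.1 and Markov's inequality give $|J|=O_P(Me^{2\zeta L})$. Since $S(q^0)\ge\frac12\zeta\theta^2\|W_{J'}\|_{2,1}$, we have $\|W_{J'}\|_{2,1}=o_P(\kappa)$. Also $\|W_J\|_{2,1}\le CM$ with probability tending to one.

*The component orthogonal to $r$.* Condition on $R$, $x$, $w$, $y$ and $y^\top A\Pi$. This determines $J$, while $\sqrt M\,QA\Pi$ remains a standard Gaussian map from $r^\perp$ to $y^\perp$.

We use Gordon's theorem [16, Theorem 9.21]. For a standard Gaussian matrix $\Gamma$ with $m$ rows and a set $\mathcal T$ of unit vectors, it gives
$$\inf_{v\in\mathcal T}\|\Gamma v\|\ge\sqrt{m-1}-\mathbb E\sup_{v\in\mathcal T}\langle g,v\rangle-t$$
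with probability at least $1-e^{-t^2/2}$, where $g$ is a standard Gaussian vector.

Let $\lambda_j$ equal $0$ on $R$, $\sqrt{8\zeta L}$ on $J$, and $2\sqrt L$ on $J'$. Let $\mathcal T$ consist of the unit vectors $v\perp r$ with $\sum_j\lambda_j|v_j|\le\sqrt M/4$. Since $\mathbb E(|g_j|-\lambda_j)_+^2\le e^{-\lambda_j^2/2}$, the expected supremum is at most
$$\sqrt M/4+\big(|R|+|J|e^{-4\zeta L}+Ne^{-2L}\big)^{1/2}=\big(\tfrac14+o_P(1)\big)\sqrt M .$$
Taking $t=\sqrt M/8$, we find that $\|QAv\|\ge1/2$ on $\mathcal T$ with probability tending to one. Now $QA=QA\Pi$, and $\Pi$ changes no coordinate outside $R$. So on this event,
$$\|\Pi v\|\le2\|QAv\|+\frac4{\sqrt M}\sum_j\lambda_j|v_j|\qquad\text{for all }v\in\mathbb R^N .$$

Apply this to the columns of $W$ and use Minkowski's inequality. Since $\|QAW\|_F=\|QAV\|_F=O_P(\sqrt M)$, we obtain
$$\|\Pi W\|_F\le O_P(\sqrt M)+C\sqrt{\zeta LM}+o_P(\kappa/\sqrt K),$$
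with $C$ independent of $\zeta$.

Finally, $\kappa/\sqrt K=O_P(L\sqrt K)+O(\|W\|_F)$. Adding the two components gives
$$(1-o_P(1))\|W\|_F\le\big(C\sqrt\zeta+o_P(1)\big)L\sqrt K .$$
As $\zeta$ is arbitrary, the theorem follows. ∎

### G. Proof of Theorem 4.3

Since $\delta_{4K}\le0.6<4/\sqrt{41}$, [16, Theorem 6.13] gives absolute constants $c_0<1$ and $C$ such that
$$\|v_I\|\le\frac{c_0}{\sqrt{2K}}\|v_{I^c}\|_1+C\|Av\|\qquad\text{for all }v\text{ and all }|I|\le2K .$$
By Minkowski's inequality, the same holds for matrices with the norms $\|\cdot\|_F$ and $\|\cdot\|_{2,1}$. We work on the event $|R|\le2K$, whose probability tends to one.

If $X+U$ is feasible, minimality gives $\|V_{R^c}\|_{2,1}\le\|V_R\|_{2,1}+\|U\|_{2,1}$. Taking $I=R$ yields
$$\|V\|_{2,1}\le C\big(\|U\|_{2,1}+\sqrt K\|AV\|_F\big).$$
Next let $I$ index the $2K$ largest rows of $V$, so that $\|V_{I^c}\|_F\le\|V\|_{2,1}/\sqrt{2K}$. We obtain
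$$\|V\|_F\le C\big(\|U\|_{2,1}/\sqrt K+\|Z\|_F+\varepsilon\big). \tag{V.8}$$

With $U=A^\dagger Z$, (V.1) and (V.8) give $\|V\|_F=O_P(M/\sqrt K)$. Hence $\kappa=O_P(KL)$. Part (b) now follows from (V.7), since $D\ge\sum_{i\in R}(w_i-|q_i^0|)\|\widehat X_i\|$.

For the rest of part (a), let $z\sim\mathcal N(0,I_M)$. Repeat the construction of Section V-B with $g_j=\langle a_j,z\rangle$, $\ell=L/2$ and $d=\phi$. The Gaussian moment generating function gives (V.4), because $\mathbb E\phi_j^2\le2e^{L/2}\le2H$. So again $\mathbb E\|F-I\|_F^2=O(M/L^4)$.

The odd map $\Psi(z)=\frac MN\sum_jh_ja_j-z$ has Jacobian $F-I$. The Gaussian Poincaré inequality therefore gives $\mathbb E\|\Psi\|^2=O(M/L^4)$. The vector $u(z)=\frac MN(h_j)_j-A^\dagger\Psi$ satisfies $Au(z)=z$ and
$$\mathbb E\|u(z)\|_1^2\le\frac{2M^2}\ell\,\mathbb E\Big(\frac1N\sum_j\phi_j\Big)^2+4M\,\mathbb E\|\Psi\|^2=O(M^2/L).$$

Write the columns of $Z$ as $z_t/\sqrt T$, and let $U$ have columns $u(z_t)/\sqrt T$. Applying (V.8) to each single-column program, squaring and summing gives the bound $O_P(M/\sqrt{KL}+\sqrt M)$ for separate recovery. For joint recovery, use (V.8) with
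$$\|U\|_{2,1}\le\sum_t\|u(z_t)\|_1/\sqrt T=O_P(M\sqrt{T/L}),$$
and combine the result with the bound $O_P(M/\sqrt K)$ above. Since $\sqrt M=O(M/\sqrt{KL})$, part (a) follows. ∎

## VI. Conclusion

For admissible frames with $KL\lesssim M\ll KL^2$ and many signals, weighted $\ell_{2,1}$ minimization cannot be made robust to an underestimated noise level. White noise alone forces an error on static scenes at least as large as that of soft thresholding at the level (III.4). Prior information with a fixed positive weight changes the constant in this bound but not its order.

We have shown that the constant is attained only for Gaussian matrices with $M\asymp KL$. The exact behavior when $T$ is comparable to $L$, for scenes of high rank, and for frames far from tight remains open.
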